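\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{makecell}
\usepackage{hyperref}
\usepackage[a4paper,left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\AMat}{\mathbf{A}}
\newcommand{\DMat}{\mathbf{D}}
\newcommand{\GMat}{\mathbf{G}}
\newcommand{\bVec}{\mathbf{b}}
\newcommand{\cVec}{\mathbf{c}}
\newcommand{\hVec}{\mathbf{h}}
\newcommand{\uVec}{\mathbf{u}}
\newcommand{\vVec}{\mathbf{v}}
\newcommand{\wVec}{\mathbf{w}}
\newcommand{\xVec}{\mathbf{x}}
\newcommand{\yVec}{\mathbf{y}}
\newcommand{\zVec}{\mathbf{z}}
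\newcommand{\K}{\mathcal{K}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\avg}[1]{\langle#1\rangle}

\title{The Price of Robustness near the Minimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative $S$-sparse vectors in $\R^N$ can be recovered from $2S+1$ measurements by a linear program, because Descartes' rule forces the kernel vectors of a Vandermonde matrix to change sign more than $2S$ times. The known bounds for the unavoidable noise amplification range from a small power of $N/S$ to about $(N/S)^{2S}$. It is shown that every matrix with $2S+r$ rows and this sign change property amplifies noise by a factor exponential in $S/r$, and that for $r=1$ the least possible factor is $(\Theta(N/S))^{2S}$. No algebraic structure of the matrix is assumed. Conversely, for every $r\leq S$ matrices are constructed that attain the exponent $S/r$ up to logarithmic factors. For box-constrained recovery of two-level signals the sign change property is necessary, so that there the trade-off holds among all matrices.
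\end{abstract}

\section{Introduction}
A non-negative $S$-sparse vector $\xVec\in\R^N$ can be estimated from noisy measurements $\yVec\approx\AMat\xVec$, $\AMat\in\R^{M\times N}$, by minimizing a norm of $\AMat\zVec-\yVec$ over all $\zVec\geq 0$. With a Vandermonde or Fourier matrix, $M=2S+1$ measurements suffice in the absence of noise \cite{DT,Fuchs}. Zarucha and Jung \cite{ZJ} characterized the matrices for which this decoder succeeds by the signed kernel condition. They proved that $2S+1$ is the minimal number of rows, and that the error is then automatically at most a constant times the noise. After normalizing $\AMat$, this constant is called the amplification here.

Whether such a guarantee is of any use depends on the size of the amplification, which is left open in \cite{ZJ}. A volume argument shows that it is at least of order $(N/4S)^{S/(2M)}$ \cite[Theorem~5.2]{ZJ}. This exponent is below $\frac14$ and hardly distinguishes $M=2S+1$ from $M=3S$. For low-pass Fourier measurements, in contrast, the exponent is about $2S$ \cite{Donoho,MC}. The same gap appears in the closely related margin problem of \cite{BBKP}, where packing bounds face constructions in the dimensions $2S+1$, $\Theta(S\ln\frac NS)$ and $\Theta(S^2)$. Exponential ill-conditioning is also well understood for matrices of low displacement rank \cite{BT}, but the proofs rely on an algebraic identity. None of these results excludes that a better designed matrix makes the method of \cite{ZJ} well conditioned.

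The constructions in \cite{ZJ} all work for one reason: by Descartes' rule of signs, each non-zero kernel vector changes sign more than $2S$ times. This is called the \emph{variation kernel condition} here. It is an open condition on $\AMat$ and imposes no algebraic identity.

In this work the best amplification under this condition is determined up to logarithmic factors in the exponent. It is governed by the number $r=M-2S$ of spare measurements. The main result, Theorem~\ref{Theorem:lower}, states that \emph{every} such matrix with $N\geq 2M$ has an amplification of at least $\frac12\exp(c_1S/r)$, already on $2S$-sparse vectors. Thus an amplification polynomial in $N$ costs at least order $S/\ln N$ spare measurements, and $M=(2+\varepsilon)S$ forces an amplification exponential in $1/\varepsilon$. Theorem~\ref{Theorem:upper} provides matrices that match this exponent for all $r\leq S$. For $r=1$ the Fourier matrix is optimal up to a factor $\exp(\mathcal{O}(S))$ by Theorem~\ref{Theorem:minimal}. Table~\ref{Table:bounds} summarizes the results.

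\begin{table}[ht]
\centering
\caption{Logarithm of the Least Amplification under the Variation Kernel Condition}
\label{Table:bounds}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
measurements & \makecell{volume bound\\ \cite[Theorem~5.2]{ZJ}} & lower bound & upper bound\\\hline
$M=2S+1$ & $\Omega\left(\ln\frac NS\right)$ & $2S\ln\frac{N}{7S}$ & $2S\ln\frac{4N}{S}$\\\hline
$M=2S+r$, $r\leq S$ & $\Omega\left(\ln\frac NS\right)$ & $c_1\frac Sr-\ln 2$ & $c_2\frac Sr\ln^2\frac NS\,\ln\frac Nr+\frac12\ln N$\\\hline
\end{tabular}
\end{table}

The proof of the main result uses that the kernel vectors supported on $M+2$ columns form a plane, so that these columns define points on a circle. Sign changes force these points into the order of their indices, and ordered groups of points have a positive logarithmic energy. This energy is the rate at which the logarithms of the entries of a kernel vector drift when its support is moved from one group to another. The drift can be kept up for about $S/r$ steps.

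There are matrices with the signed kernel condition that lack the variation kernel condition, and the lower bounds are not proven for them. This is discussed in Section~\ref{Section:complexity}.

\section*{Notation}
All matrices are real and $[N]:=\{1,\dots,N\}$. Throughout, $S,r\in\mathbb{N}$,
\begin{align*}
M=2S+r\quad\text{and}\quad N\geq 2M.
\end{align*}
The set of $S$-sparse vectors is $\Sigma_S^N$. The vector $\vVec|_T$ agrees with $\vVec$ on $T$ and vanishes elsewhere. The number of sign changes of $\vVec$, after deleting its zero entries, is $\var(\vVec)$. Signals are measured in $\norm{\cdot}_1$ and noise is measured in an arbitrary norm $\norm{\cdot}_R$ on $\R^M$. The constants $c_1,c_2>0$ are universal.

\section{Sign Changes and Recovery Conditions}
Following \cite{ZJ}, a signal from a set $C$ is estimated by a minimizer $\xVec^\#$ of $\norm{\AMat\zVec-\yVec}_R$ over $\zVec\in F$, where $C\subset F\subset\R^N$. What matters is the cone generated by $F-C$. Three cases are considered.
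\begin{itemize}
\item The Kruskal Rank case: $C=F=\Sigma_S^N$. The cone is $\K_0:=\Sigma_{2S}^N$.
\item The Signed Kernel Condition case: $C=\Sigma_S^N\cap\R_+^N$ and $F=\R_+^N$. The cone $\K_+$ consists of the vectors with at most $S$ negative entries.
\item The Two-Level case: $C$ consists of the vectors in $\{0,1\}^N$ with at most $2S$ jumps and $F=[0,1]^N$. The cone is $\K_\var:=\{\vVec:\var(\vVec)\leq 2S\}$.
\end{itemize}
For the last cone note that $F-\xVec$ generates the orthant of vectors that are non-negative where $\xVec_n=0$ and non-positive where $\xVec_n=1$. All three cones are closed and contain the standard unit vectors.

\begin{Definition}
Let $\AMat\in\R^{M\times N}$ and let $\kappa(\AMat)$ be the largest $\norm{\cdot}_R$-norm of a column of $\AMat$. For $\bullet\in\{0,+,\var\}$ set
\begin{align*}
\tau_\bullet(\AMat):=\inf_{\vVec\in\K_\bullet\setminus\{0\}}\frac{\norm{\AMat\vVec}_R}{\norm{\vVec}_1}
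\quad\text{and}\quad
\alpha_\bullet(\AMat):=\frac{\kappa(\AMat)}{\tau_\bullet(\AMat)},
\end{align*}
with $\alpha_\bullet(\AMat):=\infty$ if $\tau_\bullet(\AMat)=0$. The number $\alpha_\bullet(\AMat)$ is called the amplification.
\end{Definition}

Here $\tau_\bullet$ and $\kappa$ are the robustness and normalization constants of \cite{ZJ}. By \cite[Theorem~2.2]{ZJ} all $\xVec\in C$ are recovered from noiseless data if and only if $\tau_\bullet(\AMat)>0$. By the same theorem, the least $D$ for which $\norm{\xVec^\#-\xVec}_1\leq D\norm{\yVec-\AMat\xVec}_R$ always holds lies between $1/\tau_\bullet(\AMat)$ and $2/\tau_\bullet(\AMat)$. Moreover, $\tau_\bullet$ is continuous \cite[Theorem~2.3]{ZJ}. The signed kernel condition of order $S$ means that $\tau_+(\AMat)>0$.

\begin{Definition}
A matrix $\AMat$ has the variation kernel condition of order $S$ if $\var(\vVec)>2S$ for all $\vVec\in\ker(\AMat)\setminus\{0\}$.
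\end{Definition}

For $r=1$ this is the classical notion of a discrete Chebyshev system \cite{GK}. Subspaces with weaker bounds on their sign changes were studied combinatorially in \cite{Karp17}.

\begin{Proposition}\label{Proposition:basic}
Let $\AMat\in\R^{M\times N}$. Then the following holds:
\begin{enumerate}
\item $1\leq\alpha_0(\AMat)\leq\alpha_+(\AMat)\leq\alpha_\var(\AMat)$.
\item $\AMat$ has the variation kernel condition of order $S$ if and only if $\alpha_\var(\AMat)<\infty$. In particular, this condition is open and implies the signed kernel condition of order $S$.
\item If $\alpha_\bullet(\AMat)<\infty$, $\vVec\in\ker(\AMat)$ and one of $\pm\vVec|_T$ lies in $\K_\bullet$, then
\begin{align}\label{Equation:tail}
\norm{\vVec|_T}_1\leq\alpha_\bullet(\AMat)\norm{\vVec|_{T^c}}_1.
\end{align}
\end{enumerate}
\end{Proposition}
\begin{proof}
One has $\K_0\subset\K_+\cup-\K_+\subset\K_\var$, since a negative entry causes at most two sign changes. This gives the first statement. The second one follows from the compactness of the unit sphere in $\K_\var$. For the third one note that
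$\tau_\bullet(\AMat)\norm{\vVec|_T}_1\leq\norm{\AMat\vVec|_T}_R=\norm{\AMat\vVec|_{T^c}}_R\leq\kappa(\AMat)\norm{\vVec|_{T^c}}_1$.
\end{proof}

The proofs in \cite[Section~3]{ZJ} verify the variation kernel condition for real and complex Vandermonde matrices, for trigonometric matrices, and for the hermitian and outer products considered there. After splitting into real and imaginary parts and removing dependent rows, all of these have $r\leq 2$.

\section{The Minimal Sampling Rate Case}
In this section $r=1$. Then all maximal minors have the same sign, and they can be compared directly with those of the Fourier matrix. That matrix represents the unique cyclically symmetric point of the positive Grassmannian \cite{Karp19}, which suggests averaging over cyclic shifts. The upper estimate below uses the standard trigonometric certificate, compare \cite{MC}.

\begin{Theorem}[The Least Amplification for $M=2S+1$]\label{Theorem:minimal}
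Let $M=2S+1$. Every $\AMat\in\R^{M\times N}$ with the variation kernel condition of order $S$ obeys
\begin{align*}
\alpha_+(\AMat)\geq\left(\frac{N}{7S}\right)^{2S}.
\end{align*}
If $\norm{\cdot}_R=\norm{\cdot}_2$ and the $n$-th column of $\AMat$ consists of $1$, $\sqrt2\cos\frac{2\pi sn}{N}$ and $\sqrt2\sin\frac{2\pi sn}{N}$ for $s\in[S]$, then $\alpha_\var(\AMat)\leq(4N/S)^{2S}$.
\end{Theorem}
\begin{proof}
Every non-zero kernel vector has at least $M+1$ non-zero entries, and they alternate in sign if there are exactly $M+1$. By Cramer's rule all maximal minors are non-zero and have the same sign. Let $p(I)$ be the absolute value of the minor with column set $I$, and read indices modulo $N$. If $Z$ has $M-2$ elements and $a,b,c,d\notin Z$ are in cyclic order, then the three-term Pl\"ucker relation reads
\begin{align}\label{Equation:pluecker}
p(Zac)\,p(Zbd)=p(Zab)\,p(Zcd)+p(Zad)\,p(Zbc),
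\end{align}
where $Zac:=Z\cup\{a,c\}$. By Ptolemy's identity the shift invariant function $f(I):=\prod_{\{n,n'\}\subset I}\abs{\sin\frac{\pi(n-n')}{N}}$ satisfies \eqref{Equation:pluecker} as well.

For $0\leq s\leq M$ and $0\leq g\leq N-M$ set
\begin{align*}
I_{s,g}:=\{1,\dots,s\}\cup\{s+g+1,\dots,M+g\}
\quad\text{and}\quad
P_{s,g}:=\prod_{n=1}^Np(I_{s,g}+n)^{1/N}.
\end{align*}
For an interior point $(s,g)$ of this rectangle choose $(a,b,c,d)=(1,s+1,s+g+1,M+g+1)$ and $Z=I_{s,g}\setminus\{a,c\}$. The six sets in \eqref{Equation:pluecker} are then shifts of $I_{s,g}$, $I_{s,g}$, $I_{s+1,g}$, $I_{s-1,g}$, $I_{s,g+1}$ and $I_{s,g-1}$, in this order. The geometric mean is superadditive, so taking it over all shifts yields
\begin{align*}
P_{s,g}^2\geq P_{s+1,g}P_{s-1,g}+P_{s,g+1}P_{s,g-1}.
\end{align*}
For $f$ this holds with equality. Hence $Q_{s,g}:=P_{s,g}/f(I_{s,g})$ obeys
\begin{align*}
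Q_{s,g}^2\geq\vartheta\, Q_{s+1,g}Q_{s-1,g}+(1-\vartheta)\,Q_{s,g+1}Q_{s,g-1}
\end{align*}
for some $\vartheta=\vartheta_{s,g}\in(0,1)$. If $Q$ is minimal at an interior point, it is therefore minimal at all four neighbors. Thus the minimum is attained on the boundary. There $I_{s,g}$ is a cyclic interval and $Q$ is constant. It follows that $Q_{M-1,g}\geq Q_{M-1,0}$.

Choose $g:=\lceil N/4\rceil-1\geq1$, so that $g+j\in[\frac N4,\frac{3N}4]$ for all $j\in[2S]$. For some shift $n$ one gets
\begin{align*}
\frac{p(I_{M-1,g}+n)}{p(I_{M-1,0}+n)}
\geq\frac{f(I_{M-1,g})}{f(I_{M-1,0})}
=\prod_{j=1}^{2S}\frac{\sin\frac{\pi(g+j)}{N}}{\sin\frac{\pi j}{N}}
\geq\frac{1}{(2S)!}\left(\frac{N}{\sqrt2\pi}\right)^{2S}
\geq\left(\frac{N}{7S}\right)^{2S},
\end{align*}
where $(2S)!\leq(S+\frac12)^{2S}$ was used. Let $T:=[M]+n$ and let $\vVec\neq0$ be a kernel vector supported on $T\cup\{M+g+n\}$. By Cramer's rule the left hand side equals $\abs{\vVec_{M+n}}/\abs{\vVec_{M+g+n}}$. Since $T$ has $2S+1$ elements, one of $\pm\vVec|_T$ lies in $\K_+$, and \eqref{Equation:tail} gives the first claim.

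For the second claim let $\vVec\in\K_\var$. Choose signs $\sigma_n$ with $\sigma_n\vVec_n=\abs{\vVec_n}$ and at most $2S$ changes. Read cyclically, they change at an even number $2s\leq2S$ of distinct half-integers $z_j$. One of the functions $\phi(t)=\pm\prod_{j}\sin\frac{\pi(t-z_j)}{N}$ has the sign $\sigma_n$ at every $n\in[N]$. It is a trigonometric polynomial of degree at most $S$ with $\abs{\phi}\leq1$. Hence $(\phi(n))_n=\AMat^T\hVec$ with $\norm{\hVec}_2\leq1$ by Parseval's identity. The $j$-th nearest zero has cyclic distance at least $j/4$ from $n$, so that $\abs{\phi(n)}\geq\prod_{j=1}^{2S}\frac{j}{2N}\geq(\frac{S}{\e N})^{2S}$. This yields
\begin{align*}
\norm{\AMat\vVec}_2\geq\sum_n\phi(n)\vVec_n\geq\left(\frac{S}{\e N}\right)^{2S}\norm{\vVec}_1,
\end{align*}
and the claim follows from $\kappa(\AMat)=\sqrt{2S+1}\leq(4/\e)^{2S}$.
\end{proof}

\section{Bound for the Amplification with Spare Measurements}
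If $r>1$, then the minors may have mixed signs and \eqref{Equation:pluecker} is lost. It is replaced by the conditional negative definiteness of the logarithmic kernel, see \cite{Schoenberg}. This property needs no information on signs, so configurations with wrong signs can never cancel the gain from those with correct signs.

\begin{Lemma}[Energy of Ordered Groups]\label{Lemma:energy}
Let $Y_1,\dots,Y_{10}$ be disjoint, non-empty, finite sets, let a point $w_i$ on the unit circle be given for each of their elements $i$, and let $\delta>0$. Denote the average over $(i,j)\in Y_k\times Y_l$ by $\avg{\cdot}_{k,l}$ and set
\begin{align*}
h_{ij}:=\tfrac12\ln\left(\abs{w_i-w_j}^2+\delta^2\right),\qquad
\mathcal{E}:=\sum_{k=1}^5\left(\avg{h}_{k,k+5}+\avg{h}_{k+5,k}-\avg{h}_{k,k}-\avg{h}_{k+5,k+5}\right).
\end{align*}
Then $\mathcal{E}\geq0$. Suppose additionally that there are disjoint arcs $\Gamma_1,\dots,\Gamma_{10}$ in cyclic order, each of length at least $\delta$, such that $w_i\in\Gamma_k$ for at least $99\%$ of the $i\in Y_k$ for every $k$. Then $\mathcal{E}\geq\frac1{250}$.
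\end{Lemma}
\begin{proof}
Set $g^s_{ij}:=\exp(-s\abs{w_i-w_j}^2)$. Since $\ln x=\int_0^\infty(\e^{-s}-\e^{-sx})\frac{ds}{s}$, the summand of $\mathcal{E}$ that belongs to a pair $\{k,l\}$ with $\abs{k-l}=5$ equals
\begin{align}\label{Equation:integral}
\frac12\int_0^\infty\e^{-s\delta^2}\left(\avg{g^s}_{k,k}+\avg{g^s}_{l,l}-2\avg{g^s}_{k,l}\right)\frac{ds}{s}.
\end{align}
The Gaussian kernel is positive semidefinite, so the integrand is non-negative and $\mathcal{E}\geq0$.

Now let $\Gamma_k$ be a shortest arc and let $\lambda\geq\delta$ be its length. In either direction four arcs lie between $\Gamma_k$ and $\Gamma_l$. Hence their Euclidean distance is at least $\frac2\pi\cdot4\lambda\geq2.5\lambda$. For $s\in[\lambda^{-2},2\lambda^{-2}]$ it follows that
\begin{align*}
\avg{g^s}_{k,k}\geq0.98\,\e^{-2},\qquad
\avg{g^s}_{k,l}\leq0.02+\e^{-6.25},\qquad
\e^{-s\delta^2}\geq\e^{-2}.
\end{align*}
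Thus \eqref{Equation:integral} is at least $\frac12\e^{-2}\cdot0.088\cdot\ln2\geq\frac1{250}$.
\end{proof}

\begin{Theorem}[The Amplification is Exponential in $S/r$]\label{Theorem:lower}
Let $\norm{\cdot}_R$ be any norm and let $\AMat\in\R^{(2S+r)\times N}$ have the variation kernel condition of order $S$. Then
\begin{align*}
\alpha_+(\AMat)\geq\alpha_0(\AMat)\geq\frac12\exp\left(c_1\frac Sr\right).
\end{align*}
\end{Theorem}
\begin{proof}
The condition is open and $\alpha_0$ is continuous where it is finite. Hence it can be assumed that any $M$ columns of $\AMat$ are linearly independent. Set
\begin{align*}
q:=10^4r,\qquad m:=\left\lfloor\frac{M}{20q}\right\rfloor,\qquad\Lambda:=10^{-6}m,\qquad\delta:=\e^{-3\Lambda}.
\end{align*}
Since $\alpha_0(\AMat)\geq1$ and $c_1$ may be chosen small, it suffices to prove $1+\alpha_0(\AMat)>\e^\Lambda$ whenever $m$ exceeds a universal constant. So let $m$ be large and assume that
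\begin{align}\label{Equation:assumption}
1+\alpha_0(\AMat)\leq\e^\Lambda.
\end{align}

\emph{Step 1: Kernel vectors on $M+1$ indices.}
For $X\subset[N]$ with $M+1$ elements let $\vVec^X$ be a kernel vector with support $X$ and $\norm{\vVec^X}_1=M+1$. It is unique up to its sign and has the following properties.
\begin{enumerate}
\item[(a)] Fewer than $r$ pairs of consecutive elements of $X$ carry the same sign.
\item[(b)] At most $r$ indices $i\in X$ satisfy $\abs{\vVec^X_i}<\e^{-\Lambda}$.
\end{enumerate}
Indeed, there are $M$ consecutive pairs and at least $2S+1$ sign changes, which is (a). If there were $r+1$ indices as in (b), then \eqref{Equation:tail} for the set $T$ of the other $2S$ indices and \eqref{Equation:assumption} would give $M+1\leq\e^\Lambda\norm{\vVec^X|_{T^c}}_1<r+1$.

\emph{Step 2: Random supports.}
Split the first $20qm\leq M$ indices into $10q$ intervals of length $2m$, called cells. Group these into $q$ windows of ten consecutive cells. For each cell independently, draw a number uniformly from $\{m+1,\dots,2m\}$ and then a uniform subset of the cell of that size. Fill up the union of these subsets with the first indices behind the cells. The random set obtained by filling up to $M+1$ elements is called $X$, and the one with $M+2$ elements is called $Y$. No index above $\frac32M\leq N$ is used. The intersections with cell $k$ are $X_k$ and $Y_k$.

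Fix two cells $k$ and $l$, possibly equal. Given $Y$, let $i\in Y_k$ and $j\in Y_l$ be uniform and independent. Given $X$, let $i'\in X_k$ be uniform. The set $Y\setminus j$ is generated exactly like $X$, except that its size in cell $l$ is uniform on $\{m,\dots,2m-1\}$. Further, $i=j$ has probability at most $\frac1m$, and otherwise $i$ is uniform on $Y_k\setminus j$. For the total variation distance of the laws this yields
\begin{align}\label{Equation:tv}
d_{\mathrm{TV}}\big((Y\setminus j,i),(X,i')\big)\leq\frac2m.
\end{align}

\emph{Step 3: Points on the circle.}
The kernel vectors supported on $Y$ form a plane. They can be written as $(\det(\bVec_i,\uVec))_{i\in Y}$ with $\uVec\in\R^2$ and fixed $\bVec_i\in\R^2$. By John's theorem the parametrization can be chosen such that
\begin{align}\label{Equation:john}
\norm{\uVec}_2\leq\frac1{M+1}\sum_{i\in Y}\abs{\det(\bVec_i,\uVec)}\leq2\norm{\uVec}_2\quad\text{for all }\uVec\in\R^2.
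\end{align}
The $\bVec_i$ are pairwise linearly independent, since a non-zero vector in the plane has at most one zero in $Y$. Let $\varphi_i$ be the angle of $\bVec_i$ and let $w_i$ be the point of the unit circle with angle $2\varphi_i$, so that $\abs{w_i-w_j}=2\abs{\sin(\varphi_i-\varphi_j)}$. The vector $\vVec^{Y\setminus j}$ is a multiple of $(\det(\bVec_i,\bVec_j))_{i\in Y}$. By \eqref{Equation:john} there are $\nu_j\in[2,4]$ with
\begin{align}\label{Equation:factorization}
\abs{\vVec^{Y\setminus j}_i}=\frac{\norm{\bVec_i}_2\abs{w_i-w_j}}{\nu_j}\quad\text{for all }i,j\in Y.
\end{align}
Moreover, \eqref{Equation:john} gives $\sum_i\norm{\bVec_i}_2\leq4(M+1)\leq8\cdot10^5(m+1)r$. Since $m$ is large, it follows that
\begin{enumerate}
\item[(c)] at most $r$ indices $i\in Y$ satisfy $\norm{\bVec_i}_2>\e^\Lambda$.
\end{enumerate}
Call $(i,j)\in Y^2$ regular if $\abs{\vVec_i^{Y\setminus j}}\geq\e^{-\Lambda}$ and $\norm{\bVec_i}_2\leq\e^\Lambda$. By \eqref{Equation:factorization} a regular pair obeys
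\begin{align}\label{Equation:regular}
\e^{-\Lambda}\leq\abs{\vVec_i^{Y\setminus j}}\leq\norm{\bVec_i}_2\leq\e^\Lambda
\quad\text{and}\quad
\abs{w_i-w_j}\geq\e^{-2\Lambda}.
\end{align}

\emph{Step 4: Choice of a window.}
For a window $W$ let $\beta_W$ be the probability that the non-zero entries of $\vVec^X$ in $W$ do not alternate. For a cell $k$ and with $i,i'$ as in Step~2 set
\begin{align*}
\gamma_k:=\mathbb{P}\left(\abs{\vVec^X_{i'}}<\e^{-\Lambda}\right)+\mathbb{P}\left(\norm{\bVec_i}_2>\e^\Lambda\right).
\end{align*}
By (a) one has $\sum_W\beta_W\leq r$, and by (b) and (c) one has $\sum_k\gamma_k\leq2r/m$. Hence there is a window with
\begin{align}\label{Equation:window}
\beta_W+m\sum_{k\text{ in }W}\gamma_k\leq\frac{3r}{q}=3\cdot10^{-4}.
\end{align}
Fix this window and number its cells from left to right by $1,\dots,10$. For all $k,l\in[10]$ and $i,j$ as in Step~2, \eqref{Equation:tv} and \eqref{Equation:window} yield
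\begin{align}\label{Equation:irregular}
\mathbb{P}\big((i,j)\text{ is not regular}\big)\leq\frac2m+\gamma_k\leq\frac3m.
\end{align}
Let $h_{ij}$ and $\mathcal{E}$ be the quantities of Lemma~\ref{Lemma:energy} for $Y_1,\dots,Y_{10}$. The expectation of $\mathcal{E}$ is now estimated in two ways.

\emph{Step 5: The energy is large.}
Call $j\in Y\cap W$ good if the non-zero entries of $\vVec^{Y\setminus j}$ in $W$ alternate. Enumerate $Y\cap W$ as $i_1<i_2<\dots$ and set $\cVec_s:=(-1)^s\bVec_{i_s}$. If $i_t$ is good, then the sequence $(\det(\bVec_{i_t},\bVec_{i_s}))_{s\neq t}$ alternates. Since the position $s=t$ is skipped, there is a sign $\sigma_t$ with
\begin{align*}
\sgn\det(\cVec_t,\cVec_s)=\sigma_t\sgn(s-t)\quad\text{for all }s\neq t.
\end{align*}
If $i_s$ is also good, exchanging $s$ and $t$ shows $\sigma_s=\sigma_t$. Hence the vectors $\cVec_t$ of the good indices turn strictly monotonically, by a total angle below $\pi$. Doubling the angles removes the signs $(-1)^t$. Thus the points $w_j$ of the good indices lie on the circle in the order of their indices.

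By \eqref{Equation:tv} and \eqref{Equation:window} the expected fraction of indices in $Y_k$ that are not good is at most $4\cdot10^{-4}$. By Markov's inequality, with probability at least $0.6$ this fraction is at most $1\%$ in each of the ten cells. Similarly, by \eqref{Equation:irregular}, with probability at least $1-\frac{60}{m}\geq0.9$ at least half of the pairs in $Y_k^2$ are regular for every $k\in[10]$.

Suppose that both events occur. The good points of the ten cells span ten disjoint arcs in cyclic order. Each cell contains a regular pair of good indices, so each arc has length at least $\delta$ by \eqref{Equation:regular}. Hence $\mathcal{E}\geq\frac1{250}$ with probability at least $\frac12$ by Lemma~\ref{Lemma:energy}. Since $\mathcal{E}\geq0$ always holds, one gets
\begin{align}\label{Equation:large}
\E\,\mathcal{E}\geq\frac1{500}.
\end{align}

\emph{Step 6: The energy is small.}
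Let $\psi(x)$ be $\ln x$ clipped to the interval $[-\Lambda,\Lambda]$, with $\psi(0):=-\Lambda$. Define $\Delta_{ij}$ by
\begin{align*}
h_{ij}=\psi\left(\abs{\vVec_i^{Y\setminus j}}\right)-\psi\left(\norm{\bVec_i}_2\right)+\ln\nu_j+\Delta_{ij}.
\end{align*}
Since $\abs{h_{ij}}\leq3\Lambda$, one always has $\abs{\Delta_{ij}}\leq6\Lambda$. For a regular pair no clipping occurs, and \eqref{Equation:factorization} and \eqref{Equation:regular} give $\Delta_{ij}=h_{ij}-\ln\abs{w_i-w_j}\in[0,\e^{-2\Lambda}]$. By \eqref{Equation:irregular} it follows that $\E\avg{\abs{\Delta}}_{k,l}\leq18\Lambda/m+\e^{-2\Lambda}$. By \eqref{Equation:tv} the expectation of the first term changes by at most $4\Lambda/m$ if $(Y\setminus j,i)$ is replaced by $(X,i')$. Therefore
\begin{align*}
\abs{\,\E\avg{h}_{k,l}-\E\,\psi\left(\abs{\vVec^X_{i'}}\right)+\E\,\psi\left(\norm{\bVec_i}_2\right)-\E\ln\nu_j\,}\leq\frac{22\Lambda}{m}+\e^{-2\Lambda}.
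\end{align*}
The second and third expectation depend only on $k$ and the fourth depends only on $l$. They cancel in the signed sum of twenty terms that defines $\mathcal{E}$. This yields
\begin{align*}
\E\,\mathcal{E}\leq\frac{440\Lambda}{m}+20\,\e^{-2\Lambda}<\frac1{500},
\end{align*}
which contradicts \eqref{Equation:large}.
\end{proof}

Note that the theorem bounds $\alpha_0$. It thus produces two signed $S$-sparse vectors whose measurements are exponentially close. For signed signals the loss can therefore not be avoided by any decoder, whatever its running time.

\section{Matrices with Nearly Optimal Amplification}
In this section it is shown that the exponent $S/r$ of Theorem~\ref{Theorem:lower} is attained up to logarithms. The matrix is a product $\GMat\DMat$. The factor $\DMat$ passes $k$ moments up a binary tree and emits $k$ further numbers at every node. This scheme is borrowed from the wavelet-like bases of \cite{ABCR}, with strongly graded weights in place of orthogonality. The factor $\GMat$ is Gaussian and is controlled by a union bound over few supports, as in model-based compressed sensing \cite{BCDH}. The essential point is that these supports exceed $2S$ only by a fraction of $r$.

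Given an integer $k\geq2$ set $\theta:=16k$. A finite sequence $(m_0,m_1,\dots)$ is called \emph{$a$-dominated} if the maximum of $\theta^{-i}\abs{m_i}$ is attained at some $i<a$. Every sequence of length $k$ is $k$-dominated.

\begin{Lemma}[Dominated Moments]\label{Lemma:dominated}
Let $\ell$ be a linear functional on real polynomials and $m_i:=\ell(t^i)$ for $0\leq i<2k$.
\begin{enumerate}
\item Let $\ell(p)=\sum_n\vVec_np(t_n)$ with increasing $t_n\in[0,2]$. Then $(m_i)$ is $a$-dominated for $a=\var(\vVec)+1$.
\item Let $(m_i')_{i<k}$ be $a'$-dominated and $(m_i'')_{i<k}$ be $a''$-dominated, where $a',a''\leq k$, and let
\begin{align}\label{Equation:merge}
\ell(p)=\sum_{i<k}\frac{\theta^{-2i}}{i!}\left(m_i'\,p^{(i)}(0)+m_i''\,p^{(i)}(1)\right).
\end{align}
Then $(m_i)$ is $a$-dominated for $a=a'+a''$. Moreover, all $\abs{m_i'}$ and $\abs{m_i''}$ are at most $\theta^{3k}\max_j\abs{m_j}$.
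\end{enumerate}
\end{Lemma}
\begin{proof}
Call a polynomial admissible if it is monic, has degree below $2k$ and has all its roots in $[0,2]$. Its coefficient $d$ places below the leading one is at most $(\theta/4)^d$ in absolute value. For the domination it suffices to find an admissible $p$ of degree below $a$ and, for $a\leq i<2k$, admissible $P_i$ of degree $i$ with $\abs{\ell(P_i)}\leq\abs{\ell(p)}$. Indeed, with $H:=\max_{j<a}\theta^{-j}\abs{m_j}$ one has $\abs{\ell(p)}\leq\frac43H\theta^{a-1}$, and induction on $i\geq a$ gives
\begin{align*}
\abs{m_i}\leq\abs{\ell(P_i)}+\sum_{d=1}^i(\theta/4)^d\abs{m_{i-d}}\leq H\theta^i\left(\frac4{3\theta}+\frac13\right)\leq H\theta^i.
\end{align*}

Statement 1: Let $p$ have one simple root at each sign change of $\vVec$, so that all non-zero $\vVec_np(t_n)$ have the same sign. Since $\abs{t_n-1}\leq1$, the polynomials $P_i:=(t-1)^{i-\deg p}p$ are as required.

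Statement 2: Set $y_i':=\theta^{-2i}m_i'$ and $y_i'':=\theta^{-2i}m_i''$, extended by zero for $i\geq k$. Let $B$ be the least number with $\abs{y_i'}\leq\theta^{a'-i}B$ and $\abs{y_i''}\leq\theta^{a''-i}B$ for all $i$. By assumption equality holds for some $y_j'$ with $j<a'$ or for some $y_j''$ with $j<a''$. For $b+c<2k$ expand $t^b(t-1)^c$ at $0$ and at $1$. Since $\binom bd,\binom cd\leq(\theta/8)^d$, one gets
\begin{align}\label{Equation:hermite}
\abs{\ell\left(t^b(t-1)^c\right)-(-1)^cy_b'-y_c''}\leq\frac B7\left(\theta^{a'-b}+\theta^{a''-c}\right).
\end{align}
Thus $P_i:=t^{i-a''}(t-1)^{a''}$ obeys $\abs{\ell(P_i)}\leq\frac{16}7B$ for $i\geq a$. Depending on where equality holds, set $p:=t^j(t-1)^{a''}$ or $p:=t^{a'}(t-1)^j$. Then \eqref{Equation:hermite} yields
\begin{align*}
\abs{\ell(p)}\geq\left(\tfrac67\theta-\tfrac87\right)B\geq\tfrac{16}7B,
\end{align*}
which proves the domination. Lastly, $\abs{m_i'},\abs{m_i''}\leq\theta^{2k}B$ and $B\leq\abs{\ell(p)}\leq2^k\max_j\abs{m_j}$.
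\end{proof}

\begin{Theorem}[The Exponent $S/r$ is Attained]\label{Theorem:upper}
Let $r\leq S$ and $\norm{\cdot}_R=\norm{\cdot}_2$. There exists $\AMat\in\R^{(2S+r)\times N}$ with the variation kernel condition of order $S$ and
\begin{align*}
\alpha_+(\AMat)\leq\alpha_\var(\AMat)\leq\sqrt N\exp\left(c_2\,\frac Sr\,\ln^2\frac NS\,\ln\frac Nr\right).
\end{align*}
\end{Theorem}
\begin{proof}
Set
\begin{gather*}
L:=\left\lceil\log_2\frac NS\right\rceil,\qquad q:=\left\lceil\frac r4\right\rceil,\qquad k:=\left\lfloor\frac{2SL}q\right\rfloor+2,\qquad N':=qk2^L,\\
\xi:=\frac1{256\cdot4^Lk^3},\qquad\eta:=\frac\xi{12},\qquad\epsilon:=\frac\eta\theta,\qquad\mu:=\epsilon^{6k}.
\end{gather*}
Since $N'\geq N$, a vector $\vVec\in\R^N$ can be padded with zeros to length $N'$.

\emph{Step 1: The matrix $\DMat$.}
Split $[N']$ into $q$ intervals of equal length, the roots, and halve each of them $L$ times. This gives $q$ binary trees whose nodes are intervals. The depth of a node $u$ is $d(u)$. The leaves have depth $L$ and length $k$. Assign positions $t_u(n)$ to the indices $n\in u$ as follows. In a leaf they are $0,\frac1k,\dots,\frac{k-1}k$. If $u$ has the left child $u'$ and the right child $u''$, then $t_u:=\theta^{-2}t_{u'}$ on $u'$ and $t_u:=1+\theta^{-2}t_{u''}$ on $u''$. The positions are increasing and lie in $[0,2]$. Define
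\begin{align*}
m_i^u:=\sum_{n\in u}\vVec_nt_u(n)^i\quad\text{for }0\leq i<k.
\end{align*}
For an inner node let $\ell_u$ be the functional \eqref{Equation:merge} built from these $k$ moments of $u'$ and $u''$. By Taylor's formula $\ell_u(t^i)=m_i^u$ for $i<k$. Set $m_i^u:=\ell_u(t^i)$ also for $k\leq i<2k$, and let
\begin{align*}
\wVec^u:=\left(\mu^{d(u)}\epsilon^im_i^u\right)_{0\leq i<2k}.
\end{align*}
The vector $\DMat\vVec\in\R^{N'}$ consists of all entries of $\wVec^u$ for the roots and of the last $k$ entries of $\wVec^u$ for all other inner nodes.

Let $\vVec$ be the $n$-th standard unit vector. Then $\wVec^u=0$ unless $n\in u$. In that case $m_i^u$ is a partial sum of a binomial expansion of $t_u(n)^i$, so $0\leq m_i^u\leq2^i$. Hence the columns of $\DMat$ have Euclidean norm at most $\sum_{d,i\geq 0}\mu^d(2\epsilon)^i\leq2$.

\emph{Step 2: $\DMat$ is bounded from below.}
Let $u'$ be either child of $u$. The last claim of Lemma~\ref{Lemma:dominated}, with $a'=a''=k$, gives
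\begin{align}\label{Equation:child}
\mu^{d(u')}\max_{i<k}\abs{m_i^{u'}}\leq\mu\,\theta^{3k}\epsilon^{-2k}\norm{\wVec^u}_2\leq\epsilon^k\norm{\wVec^u}_2.
\end{align}
If $u'$ is an inner node, the first $k$ entries of $\wVec^{u'}$ thus have squared norm at most $\frac14\norm{\wVec^u}_2^2$. These are the only entries missing from $\DMat\vVec$, and each node has two children. Summing over the inner nodes yields
\begin{align}\label{Equation:total}
\sum_u\norm{\wVec^u}_2^2\leq2\norm{\DMat\vVec}_2^2.
\end{align}
If $u'$ is a leaf, Lagrange interpolation gives $\norm{\vVec|_{u'}}_\infty\leq(2k)^k\max_i\abs{m_i^{u'}}$. By \eqref{Equation:child} one gets $\mu^{2L}\norm{\vVec|_{u'}}_2^2\leq\frac14\norm{\wVec^u}_2^2$. Together with \eqref{Equation:total} this yields
\begin{align}\label{Equation:below}
\norm{\DMat\vVec}_2\geq\mu^L\norm{\vVec}_2.
\end{align}

\emph{Step 3: $\DMat$ maps $\K_\var$ close to few coordinate subspaces.}
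Let $\vVec\in\K_\var$. For every node set $s(u):=\var(\vVec|_u)$ and $a(u):=\min\{s(u)+1,k\}$. By Lemma~\ref{Lemma:dominated} the sequence $(m_i^u)_{i<k}$ is $a(u)$-dominated, and for an inner node $(m_i^u)_{i<2k}$ is $(a(u')+a(u''))$-dominated. Let $J$ consist of the following coordinates of $\DMat\vVec$: the entries $i<a(u)$ of each root, and the entries $k\leq i<k+n(u)$ of each inner node, where
\begin{align*}
n(u):=\max\{a(u')+a(u'')-k,0\}.
\end{align*}
In an $a$-dominated sequence there is a $j<a$ with $\epsilon^i\abs{m_i}\leq\eta^{i-j}\epsilon^j\abs{m_j}$ for all $i\geq a$. Each node contributes at most two such tails to the complement of $J$, each of squared norm at most $2\eta^2\norm{\wVec^u}_2^2$. By \eqref{Equation:total} it follows that
\begin{align}\label{Equation:concentration}
\norm{(\DMat\vVec)|_{J^c}}_2\leq\sqrt8\,\eta\norm{\DMat\vVec}_2\leq\frac\xi4\norm{\DMat\vVec}_2.
\end{align}

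To count, note that $s(u)-s(u')-s(u'')\in\{0,1\}$. Call an inner node heavy if $s(u)\geq k-1$. There are at most $2S/(k-1)$ heavy nodes at each depth, hence fewer than $q$ in total. Let $T(u)$ be the sum of $a(u)$ and of all values of $n$ in the subtree of $u$. If $u$ is not heavy, then $n$ vanishes on its subtree and $T(u)\leq s(u)+1$. If $u$ is heavy, then $a(u)=k\leq a(u')+a(u'')$ and thus $T(u)=T(u')+T(u'')$. By induction $T(u)$ is at most $s(u)+1$ plus the number of heavy nodes in the subtree of $u$. Summing over the roots and using $r\geq4q-3$ gives
\begin{align*}
\#J\leq2S+q+(q-1)\leq M-q+1.
\end{align*}
The set $J$ is determined by the values of $a$ at the $q$ roots and by the fewer than $q$ pairs $(u,n(u))$ with $n(u)>0$. These pairs come from a set with at most $N'$ elements. As $\vVec$ ranges over $\K_\var$, at most $k^q(\e N'/q)^q=(\e k^22^L)^q$ different sets $J$ occur. Enlarge each of them to exactly $M-q+1$ elements, which preserves \eqref{Equation:concentration}.

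\emph{Step 4: The matrix $\GMat$.}
Let $8\sqrt{N'}\,\GMat\in\R^{M\times N'}$ have independent standard Gaussian entries. Its expected spectral norm is at most $2\sqrt{N'}$, so $\norm{\GMat}\leq1$ with probability at least $\frac34$. By \cite[Proposition~A.3]{HMT} the least singular value of a standard Gaussian $M\times(M-q+1)$ matrix is at most $x$ with probability at most $(\e\sqrt Mx/q)^q$. Apply this with $x=8\sqrt{N'}\xi$ and use $M\leq N'$. The probability that for some $J$ the corresponding columns of $\GMat$ have a singular value below $\xi$ is at most
\begin{align*}
\left(\e k^22^L\cdot8\e k2^L\xi\right)^q=\left(\frac{\e^2}{32}\right)^q\leq\frac14.
\end{align*}
Fix a realization for which this does not happen and $\norm{\GMat}\leq1$, and set $\AMat:=\GMat\DMat$. Then $\kappa(\AMat)\leq2$. For $\vVec\in\K_\var$, \eqref{Equation:concentration} and \eqref{Equation:below} give
\begin{align*}
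\norm{\AMat\vVec}_2\geq\xi\norm{(\DMat\vVec)|_J}_2-\norm{(\DMat\vVec)|_{J^c}}_2\geq\frac\xi2\norm{\DMat\vVec}_2\geq\frac{\xi\mu^L}2\norm{\vVec}_2\geq\frac{\xi\mu^L}{2\sqrt N}\norm{\vVec}_1.
\end{align*}
Hence $\alpha_\var(\AMat)\leq4\sqrt N\xi^{-1}\epsilon^{-6kL}$. The claim follows from $k\leq10SL/r$, $L\in\mathcal{O}(\ln\frac NS)$ and $\ln\frac1\epsilon\in\mathcal{O}(L+\ln k)\subset\mathcal{O}(\ln\frac Nr)$.
\end{proof}

\begin{Remark}
The construction succeeds with probability at least $\frac12$. The factor $\sqrt N$ only stems from passing from $\norm{\vVec}_2$ to $\norm{\vVec}_1$. Rounding the entries to rational numbers with an error of at most $\tau_\var(\AMat)/(2\sqrt M)$ increases $\alpha_\var$ by a factor of at most $3$. Choosing $\norm{\cdot}_R=\norm{\cdot}_\infty$ costs a further factor of at most $\sqrt M$ and turns the decoder into a linear program, as in \cite[Remark~3.6]{ZJ}. In particular, for fixed $\varepsilon>0$, non-negative sparse recovery from $(2+\varepsilon)S$ measurements is possible in polynomial time with an amplification that is quasi-polynomial in $N$.
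\end{Remark}

\section{Bounds for the Complexity Constants}\label{Section:complexity}
The complexity constant $\tau_\kappa$ of \cite[Definition~2.7]{ZJ} is the supremum of the robustness constant over all $\AMat\in\R^{M\times N}$ with $\kappa(\AMat)\leq1$. It is the reciprocal of the least amplification.

\begin{Corollary}\label{Corollary:complexity}
Let $r\leq S$ and $\norm{\cdot}_R=\norm{\cdot}_2$. In the Two-Level case one has
\begin{align*}
c_1\frac Sr-\ln2\;\leq\;\ln\frac1{\tau_\kappa}\;\leq\;c_2\,\frac Sr\,\ln^2\frac NS\,\ln\frac Nr+\frac12\ln N,
\end{align*}
and for $r=1$ one has $\ln\frac1{\tau_\kappa}=2S\ln\frac NS+\mathcal{O}(S)$. In the Signed Kernel Condition case the same upper estimates hold, and the same lower estimates hold if the supremum is restricted to matrices with the variation kernel condition.
\end{Corollary}
\begin{proof}
By Proposition~\ref{Proposition:basic} a matrix without the variation kernel condition has $\tau_\var(\AMat)=0$. The claims follow from $\alpha_+\leq\alpha_\var$ and Theorems~\ref{Theorem:minimal}, \ref{Theorem:lower} and \ref{Theorem:upper}.
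\end{proof}

In \cite{ZJ} it is reported that recovery with Vandermonde matrices does not look robust in simulations, and this is attributed to machine precision and to the volume bound. The results above show that the obstruction is exponentially larger than the volume bound. It can not be removed by other nodes, by preconditioning, or by any other matrix that obeys Descartes' rule. It can be removed by spare measurements, whose number divides the exponent.

Two problems remain open. The first is to close the logarithmic gap in Corollary~\ref{Corollary:complexity}. The second is whether the signed kernel condition alone implies Theorem~\ref{Theorem:lower}. Matrices with that condition and $r=1$ correspond to neighborly polytopes of even dimension, many of which are not cyclic \cite{Padrol}. Their columns come with no distinguished order. The proof of Theorem~\ref{Theorem:lower} uses the order only to obtain \eqref{Equation:large}. It would thus suffice to find cells of columns with a positive expected energy by other means.

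\begin{thebibliography}{99}
\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Sparse nonnegative solution of underdetermined linear equations by linear programming,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~102, 2005.
\bibitem{Fuchs} J.-J. Fuchs, ``Sparsity and uniqueness for some specific under-determined linear systems,'' in \emph{Proc. IEEE ICASSP}, 2005.
\bibitem{ZJ} H.~B. Zarucha and P.~Jung, ``Non-negative sparse recovery at minimal sampling rate,'' arXiv preprint, September 2024.
\bibitem{Donoho} D.~L. Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math. Anal.}, vol.~23, 1992.
\bibitem{MC} V.~I. Morgenshtern and E.~J. Cand\`es, ``Super-resolution of positive sources: The discrete setup,'' \emph{SIAM J. Imaging Sci.}, vol.~9, 2016.
\bibitem{BBKP} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy, ``Is dimensionality a barrier for retrieval models?'' arXiv:2605.23556, 2026.
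\bibitem{BT} B.~Beckermann and A.~Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, 2017.
\bibitem{GK} F.~R. Gantmacher and M.~G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.
\bibitem{Karp17} S.~N. Karp, ``Sign variation, the Grassmannian, and total positivity,'' \emph{J. Combin. Theory Ser. A}, vol.~145, 2017.
\bibitem{Karp19} S.~N. Karp, ``Moment curves and cyclic symmetry for positive Grassmannians,'' \emph{Bull. Lond. Math. Soc.}, vol.~51, 2019.
\bibitem{Schoenberg} I.~J. Schoenberg, ``Metric spaces and positive definite functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, 1938.
\bibitem{ABCR} B.~Alpert, G.~Beylkin, R.~Coifman, and V.~Rokhlin, ``Wavelet-like bases for the fast solution of second-kind integral equations,'' \emph{SIAM J. Sci. Comput.}, vol.~14, 1993.
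\bibitem{BCDH} R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde, ``Model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, 2011.
\bibitem{Padrol} A.~Padrol, ``Many neighborly polytopes and oriented matroids,'' \emph{Discrete Comput. Geom.}, vol.~50, 2013.
\end{thebibliography}
\end{document}
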